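# Prime Folds Without Random Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Folding an $N$-pixel image modulo a prime adds up the pixels whose indices are congruent. We ask whether a few fixed prime folds, with no random scrambling, can serve every $k$-sparse image. For fixed $\alpha>0$ and large $k$, we construct $(\log k)^{O(\log\log k)}$ primes of size $O(\sqrt{Nk^{1+\alpha}}\log N)$ whose folds form a lossless expander. They therefore give stable recovery of every such image. Polylogarithmically many primes suffice if $k^{1+\alpha}$ is replaced by $2^{(\log k)^{1+\alpha}}$, and more than $\log k$ are needed for any compression.

The same method shows that the number of line sums needed to determine every $k$-sparse square image is $\sqrt{Nk}$, up to a factor $k^{o(1)}$. For arbitrary prime folds we prove no matching lower bound on size. The proofs apply hypercontractivity to slopes with few nonzero binary digits.

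## REFERENCES CITED

1. B. Gardiner, R. Gupta, P. Indyk, E. Price, Y. Rachlin, C. Yu, *Compressive sensing with local geometric features*, US Patent 9,213,916 (2015). See also arXiv:1208.2447.
2. M. Iwen, *Combinatorial sublinear-time Fourier algorithms*, Found. Comput. Math. 10 (2010).
3. J. Bailey, M. Iwen, C. Spencer, *On the design of deterministic matrices for fast recovery of Fourier compressible functions*, arXiv:1105.6138.
4. M. Cheraghchi, P. Indyk, *Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform*, arXiv:1504.07648.
5. V. Guruswami, C. Umans, S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM 56 (2009).
6. A. Flouro, S. Chadwick, *Safety-certified CRT sparse FFT*, arXiv:2604.18911.
7. B. Lund, A. Potukuchi, *On the list recoverability of randomly punctured codes*, RANDOM 2020.
8. A. Rényi, *On projections of probability distributions*, Acta Math. Acad. Sci. Hungar. 3 (1952).
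9. J. Matoušek, A. Přívětivý, P. Škovroň, *How many points can be reconstructed from k projections?*, SIAM J. Discrete Math. 22 (2008).
10. A. Arnold, D. Roche, *Multivariate sparse interpolation using randomized Kronecker substitutions*, ISSAC 2014.
11. M. Katz, *Questions of Uniqueness and Resolution in Reconstruction from Projections*, Springer, 1978.
12. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge, 2014, Chapter 9.
13. H. Montgomery, R. Vaughan, *Multiplicative Number Theory I*, Cambridge, 2007, Chapter 3.
14. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss, *Combining geometry and combinatorics: a unified approach to sparse signal recovery*, arXiv:0804.4666.

## BACKGROUND

### 1. Field

This paper concerns compressive sensing by folding, and in particular guarantees that hold for all images at once.

### 2. Description of Background

Gardiner et al. [1] hash the cells of an image with a Chinese remainder (CRT) code or a Reed–Solomon (RS) code. Their collision bound, Lemma 11 of [1], first scrambles the cells by a random affine map. It holds with constant probability for each fixed image.

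Their implementations omit the scrambling. What remains is a fold, which keeps neighbouring pixels together and is easy to build. They use two folds whose sizes have product above the image size, and for star tracking they assume that the stars are randomly placed. This suggests a question:

> Can the primes be chosen once, so that a small number of plain folds has few collisions on every arrangement of $k$ objects?

The deterministic guarantees for prime folds in [2, 3] isolate every object. They use at least $k$ folds and $k^2(\log N)^{O(1)}$ measurements. Cheraghchi and Indyk [4] discuss this obstacle. They avoid it for the Walsh–Hadamard transform by using the expanders of [5], which have better parameters than ours but are not folds. The recent scheme [6] uses three moduli near $\sqrt N$ and falls back to a dense transform on bad inputs. For randomly punctured codes, including RS codes, Lund and Potukuchi [7] obtain expansion with roughly $\sqrt k$ coordinates, for sets of size comparable to the alphabet.

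A related measurement sums an image along all lines in a given direction. Any $k+1$ directions determine a $k$-point set [8], but that many integer directions have total length $\Omega(k^{3/2})$. Only $O(\log k\log\log k)$ *generic* directions are needed [9]. That is fewer than we use, but genericity does not supply short integer vectors. For one fixed set, random integer directions of length about $\sqrt k$, up to logarithms, already separate most points [10]. We obtain nearly this length for all sets simultaneously.

## SUMMARY

The question has a positive answer once the fold size is somewhat above $\sqrt{Nk}$. Theorem 10 gives quasi-polylogarithmically many primes, in place of the powers of $k$ above, and their number is bounded independently of $N$. It also covers the RS code whose message is the pair of pixel coordinates.

For $k=N^\tau$, the folds can be chosen to use $N^{(1+\tau)/2+o(1)}$ measurements. This is sublinear for every $\tau<1$. It is below $k^2$ when $\tau>1/3$, and below $k^{3/2}$ when $\tau>1/2$. For smaller $k$, the gain is only in the number of folds, that is, in the column sparsity.

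The primes are taken from one arithmetic progression, which makes each fold behave like a projection of the plane. Up to a common shift and modulo a power of two, the slopes of these projections have exactly $t$ ones in binary. Changing one digit of a slope flips the corresponding digit of the projection on points with odd second coordinate, and leaves that digit unchanged on the other points. Hypercontractivity then limits how often the two kinds of points collide.

The analytic tool is Bonami's two-point inequality, and our induction adapts the standard proof of small-set expansion on the cube [12]. We also use centroid decomposition, a standard sieve estimate, and the classical ghost polynomials of [11].

## DETAILED DESCRIPTION

### 1. Systems and Methods

#### Definitions

Logarithms are in base 2, and $[n]=\{0,\dots,n-1\}$.

**Definition 1.** For a map $h$ and a finite subset $S$ of its domain, let
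$$\operatorname{loss}(h,S)=|S|-|h(S)|.$$
A nonempty finite family of maps is *$(k,\varepsilon)$-lossless* if, for every $S$ with $|S|\le k$, the average of $\operatorname{loss}(h,S)$ over the family is at most $\varepsilon|S|$.

The fibres of a map are its *buckets*, and each bucket sum is one measurement. Definition 1 says that the graph joining pixels to their buckets is a $(k,\varepsilon)$-unbalanced expander. Losses are nonnegative, so a subfamily containing at least a fraction $\beta$ of the maps is $(k,\varepsilon/\beta)$-lossless.

A *slope* is a rational number with odd denominator, so it has a residue modulo every power of two. The projection of $\mathbb Z^2$ with slope $\gamma$ is
$$\pi_\gamma(u,v)=u-\gamma v.$$

**Definition 2.** Let $M\ge4$ be even, let $1\le t\le M/2$ be an integer, and put $K=2^M$. Let $C$ be the set of integers in $[K]$ with exactly $t$ ones in binary. A *sparse slope system* is a family of slopes $(\gamma_c)_{c\in C}$ such that, for some integer $c_0$,
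$$\gamma_c\equiv c+c_0\pmod K\qquad\text{for all }c\in C.$$

We write $\mathbb E_c$ for the average over $c\in C$.

#### Two Code Constructions

Theorem 9 will bound the loss of every sparse slope system. We first show how such systems give the two codes.

*Reed–Solomon code.* Here we need slopes with small numerators and denominators.

**Lemma 3.** There is a sparse slope system in which at least a quarter of the slopes are reduced fractions $a/b$ with $1\le a,b\le\sqrt K$.

*Proof.* This range contains at least $K(1-\sum_{p\text{ prime}}p^{-2})\ge K/2$ coprime pairs. By symmetry, at least half of them have $b$ odd. Two different such fractions satisfy $0<|ab'-a'b|<K$, so they are incongruent modulo $K$. They therefore represent at least a quarter of all residues.

By averaging, there is a $c_0$ such that $c+c_0$ is represented for at least a quarter of the $c\in C$. Use these fractions, and set $\gamma_c=c+c_0$ for the remaining $c$. ∎

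*Chinese remainder code.* Moduli in a suitable arithmetic progression inherit losslessness from projections.

**Lemma 4.** Let $q_0,d$ be coprime positive integers with $q_0d\ge2N$. Let $\Gamma$ be a set of nonnegative integers such that $(\pi_\gamma)_{\gamma\in\Gamma}$ is $(k,\varepsilon)$-lossless. Then the maps $x\mapsto x\bmod(q_0+d\gamma)$, for $\gamma\in\Gamma$, are $(k,2\varepsilon)$-lossless on $[N]$.

*Proof.* Fix $S\subseteq[N]$ with $|S|\le k$, and choose $\sigma\in[d]$ uniformly. Each integer has a unique representation
$$x=du+q_0v,\qquad \sigma\le v<\sigma+d.$$
For fixed $x$, the difference $v-\sigma$ is uniform in $[d]$. Let $X_\sigma\subset\mathbb Z^2$ consist of the pairs representing $S$.

Fix $q=q_0+d\gamma$. Within each residue class modulo $q$, join the elements of $S$ by a path. The resulting forest has $\operatorname{loss}(\bmod q,S)$ edges.

Consider an edge from $x$ to $x'=x+wq$. Then $|w|<N/q_0\le d/2$, and
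$$x'=d(u+w\gamma)+q_0(v+w).$$
With probability at least $1/2$, we have $\sigma\le v+w<\sigma+d$. In that event this is the representation of $x'$, and the two representing pairs have the same image under $\pi_\gamma$.

The edges for which this happens form a forest inside the buckets of $\pi_\gamma$. There are at most $\operatorname{loss}(\pi_\gamma,X_\sigma)$ of them. Hence
$$\operatorname{loss}(\bmod q,S)\le2\,\mathbb E_\sigma\operatorname{loss}(\pi_\gamma,X_\sigma).$$
Since $X_\sigma$ does not depend on $\gamma$, averaging over $\gamma$ proves the lemma. ∎

To make the moduli prime, we use the prime number theorem and the following sieve bound [13]. Uniformly in even $h>0$ and $y\ge2$, the number of primes $p\le y$ with $p+h$ prime is
$$O\left(\frac{h}{\varphi(h)}\,\frac{y}{\log^2y}\right).\tag{1}$$

**Lemma 5.** There is an absolute constant $0<\beta\le1/2$ with the following property. Suppose that $N\ge K$ and that $N$ exceeds an absolute constant. Then there are

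- coprime positive integers $q_0,d$ with $q_0d\ge2N$,
- a number $q=O(\sqrt{NK}\log N)$, and
- a sparse slope system of nonnegative integers,

such that $q_0+d\gamma_c$ is a prime in $[q,2q]$ for at least $\beta|C|$ values of $c$. They can be found deterministically in time $q|C|(\log N)^{O(1)}$.

*Proof.* Put $J=\lceil\log N\rceil$. Let $d\ge2$ be the least power of two with $d^2KJ\ge N$, and put $Q=dKJ$. Minimality of $d$ and the bound $K\le N$ give
$$\sqrt N\le Q\le2\sqrt{NK}\,J.$$
In particular, $\log Q=\Theta(J)$.

Choose an integer $q_0$ uniformly in $[2Q,3Q)$. Then $q_0d\ge2N$. Let $R_c$ count the primes among
$$q_0+d(c+jK),\qquad j\in[J].$$
All these numbers lie in $[2Q,4Q)$, and the prime number theorem gives $\mathbb ER_c=\Theta(1)$.

Two of the numbers differ by $h=idK$ with $1\le i<J$. Since $dK$ is a power of two, $h/\varphi(h)\le2i/\varphi(i)$. By (1) and the standard estimate $\sum_{i\le J}i/\varphi(i)=O(J)$,
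$$\mathbb ER_c^2\le \mathbb ER_c+O(J^2/\log^2Q)=O(1).$$
Therefore $\Pr[R_c\ge1]\ge(\mathbb ER_c)^2/\mathbb ER_c^2\ge\beta$.

Some $q_0$ thus has $R_c\ge1$ for at least $\beta|C|$ values of $c$. For each of them, choose $\gamma_c=c+jK$ giving a prime. For the others, set $\gamma_c=c$. The primes are odd and $d$ is even, so $q_0$ is odd and hence coprime to $d$. Take $q=2Q$. Listing the primes below $4Q$ and trying every $q_0$ gives the time bound. ∎

#### Collisions

Let $A,B\subset\mathbb Z^2$ be finite. Suppose that the second coordinate is odd on $A$ and even on $B$. Fix $0<\delta\le1$ and put $\theta=(1+\delta)/2$. For $j\ge0$ and $c\in[2^j]$, define
$$\Phi_j(c)=\sum_{r\bmod 2^j}(a_rb_r)^\theta,$$
where $a_r$ and $b_r$ count the points of $A$ and $B$ with $u-cv\equiv r\pmod{2^j}$.

Nonnegative integers satisfy $\min(a,b)\le(ab)^\theta$. So for every slope $\gamma\equiv c\pmod{2^M}$,
$$|\pi_\gamma(A)\cap\pi_\gamma(B)|\le\Phi_M(c).\tag{2}$$

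Write $|c|$ for the number of binary ones of $c$.

**Lemma 6.** For $0<z\le1$,
$$\sum_{c\in[2^M]}z^{|c|}\,\Phi_M(c)\le\lambda^M(|A||B|)^\theta$$
holds with $\lambda=1+2z^2/\delta$. When $z=\delta$, it also holds with $\lambda=(1+\delta)2^{-\delta}$.

*Proof.* The bilinear form
$$\langle x,y\rangle=x_0y_0+x_1y_1+z(x_0y_1+x_1y_0)$$
is positive semidefinite. We first show that $\langle x,x\rangle\le\lambda$ whenever $x=(p^\theta,(1-p)^\theta)$ with $0\le p\le1$.

By symmetry, assume $p\le1/2$. Then $x_0^2\le2^{-\delta}p\le(1-\delta/2)p$, while $x_1^2\le1-p$ and $x_0x_1\le\sqrt p$. Hence
$$\langle x,x\rangle\le1-\delta p/2+2z\sqrt p\le1+2z^2/\delta.$$

For $z=\delta$, we use Bonami's two-point inequality [12]: for $1\le\rho\le2$ and real $x_0,x_1$,
$$\Big(\frac{x_0+x_1}2\Big)^2+(\rho-1)\Big(\frac{x_0-x_1}2\Big)^2\le\Big(\frac{|x_0|^\rho+|x_1|^\rho}2\Big)^{2/\rho}.$$
Take $\rho=1/\theta$. The left side equals $\langle x,x\rangle/(2+2\delta)$, and the right side equals $2^{-1-\delta}$. This gives the second value of $\lambda$.

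By Cauchy–Schwarz, $\langle x,y\rangle\le\lambda$ for any two vectors of this form.

Now fix $c\in[2^j]$ and a class modulo $2^j$ with counts $(a,b)$. Under slope $c$, it splits into two classes modulo $2^{j+1}$, with counts $(a_0,b_0)$ and $(a_1,b_1)$.

Replacing $c$ by $c+2^j$ changes $u-cv$ by $-2^jv$. Modulo $2^{j+1}$, this change is $2^j$ on $A$ and zero on $B$. The counts therefore become $(a_1,b_0)$ and $(a_0,b_1)$.

If $ab>0$, the class contributes $(ab)^\theta\langle x,y\rangle$ to $\Phi_{j+1}(c)+z\Phi_{j+1}(c+2^j)$, where $x_i=(a_i/a)^\theta$ and $y_i=(b_i/b)^\theta$. If $ab=0$, it contributes nothing. Summing over classes gives
$$\Phi_{j+1}(c)+z\,\Phi_{j+1}(c+2^j)\le\lambda\,\Phi_j(c).$$
Multiply by $z^{|c|}$, sum over $c\in[2^j]$, and iterate from $\Phi_0(0)=(|A||B|)^\theta$. ∎

The way a class splits may depend arbitrarily on the lower digits of $c$. This is why carries cause no difficulty.

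From now on, let $k\ge2$ and $\kappa=\lceil\log k\rceil\le M$, and set
$$\eta=\min\Big\{(M+1)\,2^{-t(M-\kappa)/M},\ \ 15\,(t^2\kappa/M)^{t/2}\Big\}.\tag{3}$$

**Lemma 7.** Let $A,B$ be as above, with $|A|,|B|\le k$. If $\gamma_c\equiv c\pmod K$ for all $c\in C$, then
$$\mathbb E_c|\pi_{\gamma_c}(A)\cap\pi_{\gamma_c}(B)|\le\eta\sqrt{|A||B|}.$$
Moreover, $\eta\ge1/|C|$.

*Proof.* By (2) and Lemma 6, the average is at most
$$\frac{\lambda^M2^{\delta\kappa}}{\binom Mt z^t}\sqrt{|A||B|}.$$

First take $z=\delta=t/(M-t)$. Then $\binom Mt\delta^t$ is the largest term in the expansion of $(1+\delta)^M$, so it is at least $(1+\delta)^M/(M+1)$. The coefficient above is therefore at most $(M+1)2^{-\delta(M-\kappa)}$. Since $\delta\ge t/M$, this gives the first bound in (3).

Next take $\delta=1/\kappa$ and $z=(\kappa M)^{-1/2}$. Then $\lambda^M2^{\delta\kappa}\le2e^2<15$. Together with $\binom Mt\ge(M/t)^t$, this gives the second bound.

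For the last assertion, apply the inequality with $\gamma_c=c$, $B=\{(0,0)\}$ and $A=\{(c_*,1)\}$, for any one $c_*\in C$. ∎

#### Analysis

**Step 1: A balanced cut.** An arbitrary set can branch at very many binary scales, so we cannot afford to apply Lemma 7 at each of them. We instead find a cut at which only $M$ scales matter.

**Lemma 8.** Suppose $\gamma_c\equiv c\pmod K$ for all $c\in C$. Every $X\subset\mathbb Z^2$ with $2\le|X|\le k$ has a partition $X=Y\sqcup Z$ with $|Y|,|Z|\le\frac78|X|$ and
$$\mathbb E_c|\pi_{\gamma_c}(Y)\cap\pi_{\gamma_c}(Z)|\le\eta\sqrt M\,|X|.$$

*Proof.* Let $L\ge1$ be the least integer such that no coset of $2^L\mathbb Z^2$ contains more than half of $X$. Some coset of $2^{L-1}\mathbb Z^2$ does contain more than half. One of its four subcosets therefore meets $X$ in a set $Y$ with
$$|X|/8<|Y|\le|X|/2.$$
Translate $X$ so that this subcoset is $2^L\mathbb Z^2$, and put $Z=X\setminus Y$.

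Suppose that $(u,v)\in Z$ has the same $\pi_{\gamma_c}$-image as a point of $Y$. Then
$$u\equiv\gamma_cv\pmod{2^L}.\tag{4}$$
If $2^L$ divided $v$, it would also divide $u$, and the point would lie in $Y$. So for some $0\le j<L$, the point belongs to
$$Z_j=\{(u,v)\in Z:\ 2^j\mid u,\ \ v/2^j\text{ is an odd integer}\}.$$

If $j\le L-M$, then (4) determines $\gamma_c$ modulo $2^M$. Such a point collides with $Y$ for at most one $c$. Together, these points contribute at most $|X|/|C|\le\eta|X|$ to the average.

Fewer than $M$ values of $j$ remain. For each, apply Lemma 7 to $A=2^{-j}Z_j$ and $B=2^{-j}Y$. By Cauchy–Schwarz, their total contribution is at most
$$\eta\sum_j\sqrt{|Z_j||Y|}\le\eta\sqrt{M|Z||Y|}\le\tfrac12\eta\sqrt M\,|X|.$$
Since $M\ge4$, the two contributions add up to at most $\eta\sqrt M|X|$. ∎

**Step 2: Recursion.**

**Theorem 9.** The projections of every sparse slope system are $(k,\,6\kappa\eta\sqrt M)$-lossless on $\mathbb Z^2$.

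*Proof.* We have $\pi_\gamma(u,v)=\pi_{\gamma-c_0}(u-c_0v,v)$, so after a shear we may assume $c_0=0$. We prove by induction that
$$\mathbb E_c\operatorname{loss}(\pi_{\gamma_c},X)\le6\eta\sqrt M\,|X|\log|X|\qquad(1\le|X|\le k).$$
A single point has no loss. Otherwise, take the partition from Lemma 8 and use the identity
$$\operatorname{loss}(h,X)=\operatorname{loss}(h,Y)+\operatorname{loss}(h,Z)+|h(Y)\cap h(Z)|.$$
The average loss is at most $\eta\sqrt M|X|\big(6\log(\tfrac78|X|)+1\big)$. Since $6\log(8/7)>1$, the induction closes. ∎

For example, $t=2$ gives error at most $360\kappa^2/\sqrt M$. The slopes $2^i+2^j$ with $0\le i<j<M$ are thus $(k,\varepsilon)$-lossless for a suitable $M=O(\varepsilon^{-2}\log^4k)$.

**Step 3: Parameters.** Fix $\varepsilon,\alpha\in(0,1)$ and put $\varepsilon'=\beta\varepsilon/2$, with $\beta$ from Lemma 5. Implied constants may depend on $\varepsilon$ and $\alpha$, and $k$ is large in terms of them.

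Let $\Lambda=\log(12M^3/\varepsilon')$. If $M-\kappa\ge2\Lambda$, we may take
$$t=\lceil\Lambda M/(M-\kappa)\rceil\le M/2.$$
The first bound in (3) then gives $6\kappa\eta\sqrt M\le\varepsilon'$. We use this choice of $t$ in settings (a) and (b).

- **(a)** Let $M$ be the least even integer at least $(1+\alpha/2)\kappa$. Then $t=O(\log\kappa)$.
- **(b)** Let $M$ be the least even integer at least $\kappa+\sqrt\kappa\log\kappa$. Then $t=O(\sqrt\kappa)$.
- **(c)** Let $M$ be the least even integer at least $\kappa^{1+\alpha/2}$, and take $t=\lceil12/\alpha\rceil$. The second bound in (3) gives $\eta=O(\kappa^{-3})$, so again $6\kappa\eta\sqrt M\le\varepsilon'$.

In each setting, put $s=|C|\le M^t$.

**Step 4: The codes.**

**Theorem 10.** Fix $\varepsilon,\alpha\in(0,1)$ and let $k$ be sufficiently large. For each row of the table, there are $K$ and $s$ obeying its bounds for which statements 1–3 hold.

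| Setting | $K$ at most | $s$ at most |
|---|---|---|
| (a) | $k^{1+\alpha}$ | $(\log k)^{O(\log\log k)}$ |
| (b) | $k\cdot2^{O(\sqrt{\log k}\,\log\log k)}$ | $2^{O(\sqrt{\log k}\,\log\log k)}$ |
| (c) | $2^{(\log k)^{1+\alpha}}$ | $(\log k)^{O(1)}$ |

1. *Prime folds.* For every $N\ge2$, there are at most $s$ distinct primes in an interval $[q,2q]$, with $q=O(\sqrt{NK}\log N)$, whose residue maps are $(k,\varepsilon)$-lossless on $[N]$. They can be found deterministically in time $qs(\log N)^{O(1)}$.
2. *Projections.* There are at most $s$ slopes $a/b$, with $1\le a,b\le\sqrt K$, whose projections are $(k,\varepsilon)$-lossless on $\mathbb Z^2$.
3. *RS code.* For every $n\ge\sqrt K$ and every prime $p\ge2n\sqrt K$, there are at most $s$ distinct points $\xi\in\mathbb F_p$ whose maps $(u,v)\mapsto u+\xi v$ are $(k,\varepsilon)$-lossless on $[n]^2$.

*Proof.* With the parameters of Step 3, Theorem 9 makes every sparse slope system $(k,\varepsilon')$-lossless.

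For statement 1, if $N<K$, use a single prime in $[N,2N]$. Otherwise, take the system of Lemma 5. By Lemma 4, its moduli give a $(k,2\varepsilon')$-lossless family. Keeping only the primes supplied by Lemma 5 raises the error to at most $2\varepsilon'/\beta=\varepsilon$.

For statement 2, keep the short fractions from Lemma 3. The error is at most $4\varepsilon'\le\varepsilon$.

For statement 3, take $\xi=-a/b\bmod p$ for those fractions. These points are distinct because $0<|ab'-a'b|<K<p$. Two pixels with difference $(\Delta u,\Delta v)$ collide exactly when $p$ divides $b\Delta u-a\Delta v$. This integer has absolute value less than $p$, so the buckets are exactly those of $\pi_{a/b}$. ∎

### 2. Sparse Recovery Application

Let $\operatorname{Err}_k^1(x)$ be the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. We use the following theorem of [14]. Let $\Psi$ be the adjacency matrix of a $(2k,\varepsilon)$-unbalanced expander, with $\varepsilon<1/6$. If $\Psi\hat x=\Psi x$ and $\|\hat x\|_1\le\|x\|_1$, then
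$$\|\hat x-x\|_1\le\frac{2(1-2\varepsilon)}{1-6\varepsilon}\operatorname{Err}_k^1(x).$$

Applying Theorem 10 with sparsity $2k$ and $\varepsilon=1/10$ gives the following.

**Corollary 11.** For every $x\in\mathbb R^N$, $\ell_1$ minimization from these prime folds returns $\hat x$ with
$$\|\hat x-x\|_1\le4\operatorname{Err}_k^1(x).$$
The column sparsity is at most $s$. In setting (b), the number of measurements is at most $\sqrt{Nk}\,k^{o(1)}\log N$.

The next bound shows that the choice of moduli matters.

**Theorem 12.** Suppose that folds modulo distinct $q_1,\dots,q_s$, with $\sum_i q_i<N$, determine every $k$-sparse vector in $\mathbb R^N$. Then $s>\log(2k)$. If also $q_i=q_0+d\gamma_i$ with integers $0\le\gamma_i\le L$, then
$$(s+1)(sL+1)>2k.$$

*Proof.* The nonzero polynomial $\prod_i(1-y^{q_i})$ has degree less than $N$, and all $s$ folds of its coefficient vector vanish. It must have more than $2k$ terms, since otherwise it would be a difference of two $k$-sparse vectors.

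It has at most $2^s$ terms. Under the additional assumption, its exponents have the form $jq_0+d\ell$ with $0\le j\le s$ and $0\le\ell\le sL$. ∎

The experiments in [1] often use consecutive fold sizes. By Theorem 12, a guarantee for all images with consecutive sizes would need $\Omega(k^{1/3})$ folds.

The theorem also marks the limit of Lemma 4. If $q_0d\ge2N$ and $L=\max_i\gamma_i$, then the largest modulus is
$$q_0+dL\ge2\sqrt{2NL}=\Omega(\sqrt{Nk}/s).$$

### 3. Star Field Application

The star tracker of [1] folds an $n\times n$ image onto squares. Our primes also work in that geometry.

**Corollary 13.** Take the primes of Theorem 10 with $N=n$. The square folds $(u,v)\mapsto(u\bmod p,\ v\bmod p)$ are $(k,2\varepsilon)$-lossless on $[n]^2$. They use $O(snK\log^2n)$ measurements.

*Proof.* Fix $S$ with $|S|\le k$. Weight each first coordinate by the number of points of $S$ having it, and list these coordinates in order of nonincreasing weight. Call a coordinate *repeated* if it is congruent modulo $p$ to an earlier one.

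The number of repeated coordinates among the first $j$ is the loss of that prefix, so its average over $p$ is at most $\varepsilon j$. Summation by parts bounds the average total weight of the repeated coordinates by $\varepsilon|S|$.

Do the same for second coordinates. Points with neither coordinate repeated fall into distinct buckets, which proves the claim. ∎

Suppose that the image contains $k$ objects in disjoint $w\times w$ boxes. Apply the corollary with $kw^2$ in place of $k$. The number of box pixels that share a bucket with another box pixel is at most twice the loss. On average over the folds, at most $4\varepsilon w^2k$ objects therefore overlap another object. This holds for every placement of the objects.

### 4. Line Sum Application

An *X-ray* in a primitive integer direction $(a,b)$ records the sum of an image along every line parallel to that direction. Call $\max(|a|,|b|)$ its *length*. On a finite grid, each line that meets the grid counts as one measurement.

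**Theorem 14.** As $k\to\infty$:

1. The least total length of integer directions whose X-rays determine every real image on $\mathbb Z^2$ with at most $k$ nonzero pixels is $k^{1/2+o(1)}$.
2. Uniformly in $N=n^2\ge k$, the least number of measurements with which X-rays determine every $k$-sparse real image on $[n]^2$ is $\sqrt{Nk}\,k^{o(1)}$.

*Proof.* For the upper bounds, use Theorem 10(2) in setting (b), with sparsity $2k$ and $\varepsilon=1/10$.

Suppose two different $k$-sparse images had the same X-rays, and let $S$ be the support of their difference. No line in a chosen direction could meet $S$ in exactly one point. Every projection would then lose at least $|S|/2$, contradicting losslessness.

The total length is at most $s\sqrt K=k^{1/2+o(1)}$. Each direction has at most $2n\sqrt K$ lines meeting the grid.

For the lower bounds, let directions $(a_i,b_i)$ have total length $T$. As in [11], the nonzero Laurent polynomial
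$$\prod_i\big(1-y_1^{a_i}y_2^{b_i}\big)$$
has vanishing X-rays in all these directions. Its support fits in a square of $(T+1)^2$ pixels. Determination on $\mathbb Z^2$ therefore requires $(T+1)^2>2k$. So does determination on $[n]^2$ when $T<n$.

Finally, consider a direction of length $\ell$. A suitable strip of $\min(n,\ell)$ consecutive rows or columns has all its pixels on different lines. The total number of measurements is thus at least
$$n\min(n,T)\ge n\min\big(n,\sqrt{2k}-1\big)=\Omega(\sqrt{Nk}).\qquad∎$$

Up to a factor $k^{o(1)}$ in total length, determining $k$ pixels placed anywhere in the plane is therefore no harder than determining a full $\sqrt k\times\sqrt k$ block.

### 5. Conclusion

Two questions remain open here. We do not obtain polylogarithmic $s$ and polynomial $K$ simultaneously. We also do not know whether so few prime folds can work at sizes well below $\sqrt{Nk}$; the moduli of Lemma 4 cannot.

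What has been proved is:

1. For fixed $\alpha>0$ and large $k$, a fixed set of $(\log k)^{O(\log\log k)}$ prime folds of size $O(\sqrt{Nk^{1+\alpha}}\log N)$ stably recovers every $k$-sparse image.
2. Polylogarithmically many prime folds suffice when $k^{1+\alpha}$ is replaced by $2^{(\log k)^{1+\alpha}}$. Any family of folds that does so with fewer than $N$ measurements has more than $\log(2k)$ members.
3. For line sums of a square image, the optimal number of measurements is $\sqrt{Nk}$ up to a factor $k^{o(1)}$.
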